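\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\newcommand{\Agnt}{\mathscr{A}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\RDETL}{\mathsf{RDETL}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\Cl}{\mathsf{Cl}}
\newcommand{\may}[1]{\langle #1\rangle}
\newcommand{\aut}{\mathfrak{a}}
\newcommand{\but}{\mathfrak{b}}
\newcommand{\wut}{\mathfrak{w}}
\newcommand{\eqv}{\leftrightarrow}
\newcommand{\stage}[1]{\par\medskip\noindent\textsc{#1:}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}

\title{Iteration in Restricted Dynamic Epistemic Temporal Logic:\\
A Completeness Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
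Renne, Sack, and Yap axiomatized belief, yesterday, and temporal action
models over \emph{restricted} models: synchronous forests with perfect
recall, persistent facts, and no further conditions on the epistemic
relations. We determine how far their completeness theorem extends to
regular path modalities. For each finite graph $G$ labeled by agents
and by ``yesterday,'' we add the modalities whose iterations follow the
cycles of $G$. If every cycle is purely temporal, or if the agents
along a closed walk determine how many time-steps it takes, then an
explicit proof system is sound and weakly complete and validity is
decidable. For every other $G$, validity is $\Pi^0_1$-complete, so
there is no effective axiomatization. The criterion can be tested in
polynomial time. The positive side includes the extension by common
knowledge, the extension by ``since,'' and extensions by common
knowledge with fixed delays, which can be unbounded in both time and
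depth of belief.
\end{abstract}

\section{Introduction}

Two old friends may say that a secret is common knowledge between them,
or that one of them has suspected it ever since they met. The first
remark concerns every level of belief, and the second an unbounded
number of days. The logic $\RDETL$ of Renne, Sack, and Yap \cite{RSY},
which brings the action models of Dynamic Epistemic Logic \cite{BMS} to
temporal structures, has modalities only for single steps of belief and
time. Those authors prove it complete for their restricted models
\cite[Theorem~6.5]{RSY}. We keep their models and actions and allow
steps to be iterated along the cycles of a finite graph. A complete
effective proof system then exists exactly when iteration involves time
alone, or when the agents in an iteration determine its duration.

Section~\ref{sec:system} defines the languages and states this
dichotomy, and Section~\ref{sec:examples} gives examples on both sides
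of it. We prove completeness in Section~\ref{sec:complete} and
non-axiomatizability in Section~\ref{sec:negative}.
Section~\ref{sec:previous} compares the result with earlier work and
credits the methods we borrow.

\section{The System}\label{sec:system}

Fix a nonempty finite set $\Agnt$ of agents and a nonempty decidable
set of propositional letters. Let $\Sigma=\Agnt\cup\{Y\}$. A
\emph{Kripke model} has a nonempty set of worlds, a binary relation
$\to_c$ for each $c\in\Sigma$, and a valuation. We read $w\to_Yv$ as
``$v$ is a yesterday of $w$.'' As in \cite{RSY}, the relations $\to_a$
need not be reflexive, symmetric, or transitive. For $z\in\Sigma^*$, we
write $\to_z$ for the composite relation, $|z|_Y$ for the number of
occurrences of $Y$ in $z$, and $e(z)$ for the \emph{agent word} left
when these are deleted.

\begin{definition}[Restricted Models]
A Kripke model is \emph{restricted} if the following hold.
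\begin{itemize}
\item[(R1)] The relation $\to_Y$ is a partial function $f$. For each
  $w$ there is a largest $n$ such that $f^n(w)$ is defined, called the
  \emph{depth} $d(w)$.
\item[(R2)] If $w\to_av$ with $a\in\Agnt$, then $d(w)=d(v)$, and
  $f(w)\to_af(v)$ when this depth is positive.
\item[(R3)] The worlds $w$ and $f(w)$ satisfy the same letters.
\end{itemize}
\end{definition}

This is the class of \cite[Definition~6.1]{RSY}. Condition (R1)
combines uniqueness of the past with depth-definedness, and (R3) is
persistence of facts. Given (R1), an induction on depth shows that (R2)
amounts to perfect recall together with knowledge of the past and of
the initial time.

\begin{definition}[Formulas]
Formulas are generated by
\[
\varphi::=p\mid\lnot\varphi\mid\varphi\land\varphi\mid[c]\varphi\mid
[U,s]\varphi\mid[\aut,q]\varphi\qquad(c\in\Sigma).
\]
Here $U$ is an \emph{action model}: a finite set of events, one of
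which is $s$, with relations $\to_c$ and a precondition $\pre(t)$ for
each event $t$. An event with no yesterday is a \emph{past state}.
Further, $\aut$ is an \emph{automaton}: a finite set of states, one of
which is $q$, with a set of final states and finitely many transitions,
each labeled by a member of $\Sigma$ or by a test $\psi?$.
Preconditions and tests are previously constructed formulas. A formula
is \emph{static} if it contains no action model. We write $\Box_a$ for
$[a]$, use diamonds as duals, and let $[\psi?]\varphi$ abbreviate
$\psi\to\varphi$. For a word $z$, the modality $[z]$ is the
corresponding string of boxes.
\end{definition}

\begin{definition}[Semantics]
The clauses for letters, Boolean connectives, and $[c]$ are standard.
\begin{itemize}
\item $M,w\models[U,s]\varphi$ iff $M,w\not\models\pre(s)$ or
  $M[U],(w,s)\models\varphi$. The worlds of $M[U]$ are the pairs
  $(v,t)$ with $M,v\models\pre(t)$. They inherit the letters of $v$,
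  and agent arrows are defined componentwise. We have
  $(v,t)\to_Y(v',t')$ iff either $v'=v$ and $t\to_Yt'$, or $v\to_Yv'$
  and $t'=t$ is a past state.
\item $M,w\models[\aut,q]\varphi$ iff $M,v\models\varphi$ whenever a
  run leads from $(w,q)$ to a pair $(v,q')$ with $q'$ final. A
  \emph{run} follows zero or more transitions of $\aut$. A transition
  labeled $c$ moves the world along $\to_c$. One labeled $\psi?$ keeps
  the world fixed and requires $\psi$ to be true there.
\end{itemize}
\emph{Valid} and \emph{satisfiable} refer to restricted models unless
we say otherwise.
\end{definition}

Following \cite{RSY}, we admit only \emph{restricted action models}.
These satisfy (R1), (R2), and history preservation: each formula
$\pre(t)\to\pre(f(t))$ and the precondition of each past state is true
throughout every Kripke model, and the only agent arrows at a past
state are the reflexive ones.

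\begin{definition}[Language $L(G)$]
An \emph{iteration graph} $G$ is a finite directed graph with at least
one vertex and with edges labeled in $\Sigma$; parallel edges are
allowed. A word $z$ is a \emph{loop} of $G$ if $z^k$ labels a closed
walk for some $k\geq1$. An automaton is \emph{admissible} if each of
its closed walks of positive length spells, after tests are erased, a
nonempty loop of $G$. The language $L(G)$ consists of the formulas in
which every automaton is admissible and every action model is
restricted, including those within tests and preconditions.
\end{definition}

The empty word is a loop, and loops are closed under powers, roots, and
cyclic rotation. Whether $z$ is a loop depends only on the relation it
induces on the vertices of $G$. So the loops form a regular language,
and admissibility is decidable. The graph constrains only iteration:
all modalities of $L(G)$ may be nested freely.

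\begin{definition}[Tameness]
An iteration graph is \emph{temporal} if all its loops lie in $Y^*$. It
is \emph{paced} if $e(z)=e(z')$ implies $|z|_Y=|z'|_Y$ for all loops
$z$ and $z'$. It is \emph{tame} if it is temporal or paced.
\end{definition}

Tameness can be tested in polynomial time. The graph is temporal iff no
agent edge lies on a cycle. To test whether it is paced, form a graph
on pairs of vertices. Let both coordinates move on a common agent label
with weight $0$, the first alone on $Y$ with weight $1$, and the second
alone on $Y$ with weight $-1$. Then $G$ is paced iff every cycle of
this graph has weight $0$, which two negative-cycle tests decide.

Our main result concerns the theory $\RDETL(G)$ of
Definition~\ref{def:theory}.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $G$ be an iteration graph, and interpret $L(G)$ over restricted
models.
\begin{itemize}
\item[(a)] If $G$ is tame, then a formula of $L(G)$ is valid iff it is
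  provable in $\RDETL(G)$, and validity is decidable.
\item[(b)] If $G$ is not tame, then validity is $\Pi^0_1$-complete.
  Hence no sound and complete theory has a recursively enumerable set
  of theorems.
\end{itemize}
In both cases, every satisfiable formula has a finite restricted model.
\end{theorem}

\section{Examples}\label{sec:examples}

\begin{example}
If $G$ has no edges, then admissible automata are acyclic and their
modalities are definable from the others. Thus $L(G)$ is a definitional
extension of the language of $\RDETL$. This is the case treated in
\cite{RSY}.
\end{example}

\begin{example}
A single vertex with a self-loop for each agent is paced. Its language
contains common knowledge for every group, applied to formulas that may
mention yesterday and temporal actions. A single vertex with one
self-loop labeled $Y$ is temporal. Its language contains ``$\varphi$
since $\psi$,'' namely $\may{(\varphi?;Y)^*}\psi$.
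\end{example}

\begin{example}\label{ex:delay}
Fix a delay $D(a,b)\in\Nat$ for each pair of agents. Let $G$ have a
vertex for each agent and, for each pair $(a,b)$, a separate path from
$a$ to $b$ labeled $Y^{D(a,b)}b$. View $G$ as an automaton whose final
states are the agents. Then $\Box_{a_0}[G,a_0]\varphi$ expresses the
infinite conjunction of all formulas
\[
\Box_{a_0}[Y]^{D(a_0,a_1)}\Box_{a_1}\cdots
[Y]^{D(a_{m-1},a_m)}\Box_{a_m}\varphi .
\]
This is common knowledge with fixed delays. A loop with agent word
$b_1\cdots b_m$ has $D(b_1,b_2)+\dots+D(b_m,b_1)$ occurrences of $Y$.
So $G$ is paced for every choice of delays.
\end{example}

\begin{example}
Let $G$ consist of two disjoint cycles. If they spell $a$ and $Yb$ with
$a\neq b$, then $G$ is tame. If they spell $a$ and $Y$, or $a$ and
$Ya$, then it is not. Nor is it tame if they spell $Ya$ and $Yaa$,
since $YaYa$ and $Yaa$ have the same agent word. In this last case
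neither time nor belief is iterated on its own, yet axiomatizability is
lost.
\end{example}

\section{Proof System and Completeness}\label{sec:complete}

To move an action past an automaton we use a product construction, as
in \cite{KB}. Given $\aut$, $\varphi$, and a restricted $U$, let $\but$
have the states $(q,t)$, some intermediate states, and one new state
that is its only final state. For each event $t$ and transition
$q\xrightarrow{\ell}q'$ of $\aut$, include the following.
\begin{itemize}
\item If $\ell=\psi?$, a transition from $(q,t)$ to $(q',t)$ labeled
  $([U,t]\psi)?$.
\item If $\ell=a$, for each $t'$ with $t\to_at'$, a two-step path from
  $(q,t)$ to $(q',t')$ through a new state, labeled $a$ and then
  $\pre(t')?$.
\item If $\ell=Y$ and $t$ is a past state, a transition from $(q,t)$ to
  $(q',t)$ labeled $Y$.
\item If $\ell=Y$ and $t$ is not a past state, a transition from
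  $(q,t)$ to $(q',f(t))$ labeled $\top?$.
\end{itemize}
For final $q$, add a transition labeled $(\lnot[U,t]\varphi)?$ from
$(q,t)$ to the final state of $\but$.

No transition raises $d(t)$, and those of the fourth kind lower it. A
closed walk of $\but$ therefore avoids the fourth kind and projects to
a closed walk of $\aut$ with the same word, up to rotation. So $\but$
is admissible if $\aut$ is.

\begin{definition}[Theories]\label{def:theory}
The theory $\RDETL^-(G)$ has the classical tautologies, modus ponens,
the $K$ scheme and necessitation for each $[c]$ and each $[U,s]$, and
the following principles. Every formula in a derivation must belong to
$L(G)$.

\stage{Schemes from $\RDETL$}
\begin{gather*}
[Y]p\eqv(\may Y\top\to p)\qquad
\lnot[Y]\varphi\to[Y]\lnot\varphi\qquad
[Y]\Box_a\varphi\to\Box_a[Y]\varphi\\
\may Y\top\to\Box_a\may Y\top\qquad [Y]\bot\to\Box_a[Y]\bot
\end{gather*}
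\begin{align*}
[U,s]p&\eqv(\pre(s)\to p)\\
[U,s]\lnot\varphi&\eqv(\pre(s)\to\lnot[U,s]\varphi)\\
[U,s](\varphi\land\psi)&\eqv([U,s]\varphi\land[U,s]\psi)\\
[U,s]\Box_a\varphi&\eqv\textstyle(\pre(s)\to\bigwedge_{s\to_at}\Box_a[U,t]\varphi)\\
[U,s][Y]\varphi&\eqv(\pre(s)\to[Y][U,s]\varphi)&&\text{if $s$ is a past state}\\
[U,s][Y]\varphi&\eqv(\pre(s)\to[U,f(s)]\varphi)&&\text{otherwise}
\end{align*}

\stage{Principles for automata}
\begin{itemize}
\item[(Red)] $[U,s][\aut,q]\varphi\eqv(\pre(s)\to[\but,(q,s)]\bot)$,
  with $\but$ as above.
\item[(Fix)] $[\aut,q]\varphi\eqv\bigl(\varphi_q\land
  \bigwedge_{q\xrightarrow{\ell}q'}[\ell][\aut,q']\varphi\bigr)$, where
  $\varphi_q$ is $\varphi$ if $q$ is final and $\top$ otherwise.
\item[(Ind)] From $\theta_q\to[\ell]\theta_{q'}$ for all transitions
  $q\xrightarrow{\ell}q'$ and $\theta_q\to\varphi$ for all final $q$,
  infer $\theta_q\to[\aut,q]\varphi$ for any $q$.
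\end{itemize}
The theory $\RDETL(G)$ adds the rule of \emph{Time Induction}.
\begin{itemize}
\item[(TI)] Let $\aut$ have no transition labeled $Y$, and let
  $\theta_0,\dots,\theta_N$ be formulas with $\theta_N=\theta_k$ for
  some $k<N$. From
  \[
  [Y]\bot\to\theta_0\quad\text{and}\quad
  (\may Y\top\land[\aut,q][Y]\theta_n)\to\theta_{n+1}\quad(0\leq n<N),
  \]
  infer $\theta_0\lor\dots\lor\theta_N$.
\end{itemize}
\end{definition}

Taking $N=1$ and an automaton with one final state and no transitions,
we obtain from (TI) the \emph{L\"ob rule}: from $[Y]\theta\to\theta$
infer $\theta$.

\begin{theorem}[Soundness]
For every $G$, each theorem of $\RDETL(G)$ is valid.
\end{theorem}
\begin{proof}
The schemes from $\RDETL$, (Fix), and (Ind) follow directly from the
semantics. We treat the remaining cases of interest.
\begin{itemize}
\item Necessitation for $[U,s]$. We need $M[U]$ to be restricted when
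  $M$ and $U$ are, as in \cite[Theorem~5.2]{RSY}. By history
  preservation, the yesterday of $(w,t)$ is $(w,f(t))$ if $d(t)>0$, and
  is $(f(w),t)$ if $d(t)=0<d(w)$. Hence $d(w,t)=d(w)+d(t)$. The same
  case applies at both ends of an agent arrow, so (R2) is inherited, as
  is (R3).
\item (Red). For $(w,t)$ in $M[U]$, the steps of $\aut$ from
  $((w,t),q)$ correspond exactly to the moves of the four listed kinds
  from $(w,(q,t))$ in $M$. History preservation ensures that the pairs
  reached in the last two kinds belong to $M[U]$. Thus $\but$ can reach
  its final state iff $\aut$ can reach a final state at a world
  falsifying $\varphi$. This argument works for every Kripke model $M$.
\item (TI). Continue the sequence $\theta_n$ with period $N-k$. If the
  premises are valid, they remain valid for all $n$. Runs of $\aut$
  preserve depth, so by induction $\theta_n$ holds at every world of
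  depth $n$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}[Reduction]\label{thm:red}
From $\varphi\in L(G)$ one can compute a static
$\varphi^\circ\in L(G)$ such that $\varphi\eqv\varphi^\circ$ is
provable in $\RDETL^-(G)$ and true throughout every Kripke model.
\end{theorem}
\begin{proof}
Provable equivalents may be replaced under $[c]$ and $[U,s]$, by $K$
and necessitation. They may also be replaced in the tests and argument
of $[\aut,q]\psi$, by (Fix) and (Ind) with $\theta_q=[\aut,q]\psi$.
Arguing by induction on formulas, we therefore need only reduce
$[U,t]\psi$ when $\psi$ is static and the preconditions of $U$ have
static equivalents. We do this for all $t$ by a subinduction on $\psi$.
On the right side of the relevant scheme, $U$ is applied only to proper
constituents of $\psi$; for (Red), these are its tests and its
argument. All principles used are sound for arbitrary Kripke models.
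\end{proof}

Static formulas translate into Propositional Dynamic Logic, whose
validity problem over all Kripke models is decidable \cite{FL}. So
history preservation can be checked from the innermost action models
outward. It follows that $L(G)$ is a decidable set and that the
theorems of $\RDETL(G)$ are recursively enumerable.

\begin{theorem}[Completeness]\label{thm:complete}
If $G$ is tame, then $\RDETL(G)$ proves every valid formula of $L(G)$.
If $G$ is temporal, the L\"ob rule suffices in place of (TI). If no
loop of $G$ contains $Y$, then $\RDETL^-(G)$ suffices.
\end{theorem}

The proof takes the rest of this section. By Reduction, it is enough to
satisfy a static formula $\varphi_0$ that is consistent with the theory
in question.

\subsection{Labelings}

This subsection applies to every $G$ and every static
$\varphi_0\in L(G)$. Let $\Gamma$ and $\Delta$ range over maximal
consistent sets, and put $\Gamma\to_c\Delta$ iff
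$\{\chi\mid[c]\chi\in\Gamma\}\subseteq\Delta$. As usual, a formula is
provable iff it belongs to every $\Gamma$, and $[c]\chi\in\Gamma$ iff
every $c$-successor of $\Gamma$ contains $\chi$. The first five schemes
give two further facts.
\begin{itemize}
\item[(C1)] The relation $\to_Y$ is a partial function $f$, defined at
  $\Gamma$ iff $[Y]\bot\notin\Gamma$. The sets $\Gamma$ and $f(\Gamma)$
  contain the same letters.
\item[(C2)] If $\Gamma\to_a\Delta$, then $f(\Gamma)$ is defined iff
  $f(\Delta)$ is, and in that case $f(\Gamma)\to_af(\Delta)$.
\end{itemize}
For the last claim, $\Box_a\chi\in f(\Gamma)$ yields in turn
$[Y]\Box_a\chi\in\Gamma$, $\Box_a[Y]\chi\in\Gamma$, and
$\chi\in f(\Delta)$.

When $\aut$ and $\chi$ are understood, we write $X_q$ for
$[\aut,q]\chi$.

\begin{definition}[Closure Graph]
Draw an edge labeled $c$ from $[c]\chi$ to $\chi$. Draw unlabeled edges
from negations and conjunctions to their immediate subformulas. Also
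draw unlabeled edges from $X_q$ to $\chi$, to $[c]X_{q'}$ for each
transition $q\xrightarrow{c}q'$, and to both $\psi$ and $X_{q'}$ for
each transition $q\xrightarrow{\psi?}q'$. Let $\Cl$ be the finite graph
of formulas reachable from $\varphi_0$.
\end{definition}

\begin{lemma}\label{lem:loops}
Every closed walk in $\Cl$ spells a loop of $G$.
\end{lemma}
\begin{proof}
Give letters rank $0$. Give each other formula a rank one greater than
the maximum rank of its immediate constituents, counting tests, except
that $[c]X_q$ receives the rank of $X_q$. No edge raises rank. The
edges that preserve it go from $X_q$ to $X_{q'}$, from $X_q$ to
$[c]X_{q'}$, or from $[c]X_{q'}$ to $X_{q'}$. A nontrivial closed walk
thus traces a closed walk of one admissible automaton.
\end{proof}

\begin{definition}[Labeling]
A \emph{labeling} of a model assigns to each world $w$ a partial
function $\lambda_w$ from $\Cl$ to $\{0,1\}$ satisfying the following.
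\begin{itemize}
\item[(L1)] The domain of $\lambda_w$ is closed under unlabeled edges.
  On this domain, $\lambda_w$ agrees with membership in some maximal
  consistent set, and it gives letters their truth values at $w$.
\item[(L2)] If $\lambda_w([c]\chi)$ is defined, then so is
  $\lambda_v(\chi)$ whenever $w\to_cv$. Moreover,
  $\lambda_w([c]\chi)=1$ iff $\lambda_v(\chi)=1$ for all such $v$.
\item[(L3)] If $\lambda_w(X_q)=0$, then $(w,q)$ is \emph{fulfilled}:
  some $\lambda$-run leads from it to a pair $(v,q')$ with $q'$ final
  and $\lambda_v(\chi)=0$. A \emph{$\lambda$-run} is defined like a
  run, with tests evaluated by $\lambda$.
\end{itemize}
\end{definition}

\begin{lemma}[Truth]\label{lem:truth}
Wherever it is defined, a labeling gives formulas their truth values.
\end{lemma}
\begin{proof}
We use induction on formulas; only $X_q$ needs comment. Suppose
$\lambda_w(X_q)$ is defined. By (L1) and (L2), $\lambda$ is defined on
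$X_{q'}$, on $\chi$, and on the tests leaving $q'$ at every pair
$(v,q')$ that a run or $\lambda$-run reaches from $(w,q)$. By the
induction hypothesis, these two kinds of run coincide. If
$\lambda_w(X_q)=1$, then (Fix) and (L2) carry the value $1$ along every
run, so $\chi$ holds whenever a final state is reached. If
$\lambda_w(X_q)=0$, then (L3) supplies a run refuting $X_q$.
\end{proof}

We will verify (L3) with the help of the following observation. Assume
(L1), (L2), and $\lambda_w(X_q)=0$. By (Fix), either $q$ is final and
$\lambda_w(\chi)=0$, or one step of a $\lambda$-run leads to a pair
$(v,q')$ with $\lambda_v(X_{q'})=0$. We call the repetition of this
step a \emph{descent}. A descent that stops fulfills $(w,q)$. One that
does not stop takes infinitely many steps labeled in $\Sigma$, because
$\aut$ has no cycle of tests.

\begin{lemma}[Finite Models]\label{lem:fmp}
For every $G$, each satisfiable formula of $L(G)$ has a finite
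restricted model. Hence validity is in $\Pi^0_1$.
\end{lemma}
\begin{proof}
By Reduction, consider a static $\varphi_0$ true at depth $n$. Delete
the worlds of greater depth, which does not affect truth at the others.
Identify $w$ and $v$ if they have the same depth and $f^i(w)$ and
$f^i(v)$ agree on $\Cl$ for all $i\leq d(w)$. There are finitely many
classes. Relate two classes by $\to_c$ if some of their members are so
related, keep the values of the letters in $\Cl$, and make other
letters false. Since $f$ respects the identification, the quotient is
restricted. Label each class by the truth values at its members. The
images of the original arrows and runs verify (L2) and (L3), so
Lemma~\ref{lem:truth} applies. Satisfiability can now be confirmed by a
search through finite models.
\end{proof}

\subsection{Temporal Graphs}

Suppose $G$ is temporal, and work in $\RDETL^-(G)$ with the L\"ob rule.
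We stratify by depth of belief, in the manner of \cite{HMV}. By
Lemma~\ref{lem:loops}, the paths from $\psi$ in $\Cl$ have a largest
number $h(\psi)$ of agent edges. Let
$\Cl_k=\{\psi\in\Cl\mid h(\psi)\leq k\}$.

\stage{Threads} Put $\Gamma\equiv_k\Delta$ if the two sets agree on
$\Cl_k\cup\{[Y]\bot\}$ and, when $k>0$, their $a$-successors meet the
same $\equiv_{k-1}$-classes for each agent $a$. By induction,
$\equiv_k$ has finitely many classes, each defined by a formula. A
\emph{$k$-thread} is a sequence $x=(x_0,\dots,x_n)$ of
$\equiv_k$-classes such that the members of $x_0$ contain $[Y]\bot$
and, for each $i<n$, some $\Gamma\in x_{i+1}$ has $f(\Gamma)\in x_i$.

Every class ends a thread. Indeed, let $\theta$ define the union of the
classes that do, and suppose $[Y]\theta\in\Gamma$. Then the class of
$\Gamma$ either forms a thread by itself or extends a thread ending in
the class of $f(\Gamma)$. Thus $\vdash[Y]\theta\to\theta$, and so
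$\vdash\theta$.

\stage{Model} The worlds are the pairs $(k,x)$ with
$k\leq h(\varphi_0)$ and $x$ a $k$-thread. The yesterday function
deletes the last entry of $x$ when $n>0$. Put $(k,x)\to_a(k-1,x')$ if
the threads have the same length and, for each $i$, the members of
$x_i$ have $a$-successors in $x'_i$. Let $\lambda_{(k,x)}$ be the
assignment to $\Cl_k$ given by the last entry $x_n$. Use it to
interpret the letters in $\Cl$, and make other letters false.
Conditions (R1), (R2), and (L1) hold by construction, and (R3) follows
from (C1).

\stage{Truth} In (L2), only the case
$\lambda_{(k,x)}(\Box_a\chi)=0$ is not immediate. Here $k>0$, and the
members of $x_n$ have $a$-successors in some $\equiv_{k-1}$-class
$x'_n$ whose members omit $\chi$. Given $x'_{i+1}$, choose
$\Gamma\in x_{i+1}$ with $f(\Gamma)\in x_i$, and then
$\Delta\in x'_{i+1}$ with $\Gamma\to_a\Delta$. By (C2),
$f(\Gamma)\to_af(\Delta)$; let $x'_i$ be the class of $f(\Delta)$. The
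members of $x'_0$ contain $[Y]\bot$, again by (C2). So $(k-1,x')$ is
the required successor.

Every arrow lowers $k+n$, so all descents stop and (L3) holds. The
formula $\varphi_0$ is therefore true at any $h(\varphi_0)$-thread that
ends in the class of a set containing it.

\subsection{Paced Graphs}

Suppose $G$ is paced. A formula may now look arbitrarily far in both
time and belief. However, after a given sequence of agents it inspects
only a bounded interval of time. Let $\kappa=|\Cl|$ and $B=\kappa^3$.

\begin{lemma}[Bounded Lag]\label{lem:lag}
If two paths in $\Cl$ have the same agent word, then their numbers of
$Y$-edges differ by at most $B$.
\end{lemma}
\begin{proof}
On each path, mark the start and the vertex reached by each agent edge.
If the agent word has length at least $\kappa^2$, some pair of
corresponding marked vertices repeats. Cut out the two closed walks
between the repetitions. They spell loops with the same agent word, so
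they have equally many $Y$-edges, and the difference is unchanged.

We may thus assume that each path has at most $\kappa^2$ maximal
stretches without agent edges. Each stretch has fewer than $\kappa$
edges labeled $Y$. Otherwise some $Y^i$ with $i>0$ would be a loop with
the same agent word as the empty loop.
\end{proof}

\begin{definition}[Windows and Types]
We call $t$ the \emph{offset} of a pair $(\psi,t)\in\Cl\times\Nat$. For
a set $S$ of pairs, let $\overline S$ be its closure under following
unlabeled edges, with the offset unchanged, and following $Y$-edges,
with the offset raised by one. A \emph{port} of a set $\sigma$ of pairs
is a pair $(j,a)$ such that $(\Box_a\chi,j)\in\sigma$ for some $\chi$.
For such a port, let
\[
\sigma^{j,a}=\overline{\{(\chi,t-j)\mid(\Box_a\chi,t)\in\sigma,\ t\geq j\}}.
\]
The \emph{windows} are $\sigma_0=\overline{\{(\varphi_0,0)\}}$ and the
sets obtained from it by repeating these operations.

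A \emph{$\sigma$-type} is a function $x:\sigma\to\{0,1\}$. We identify
it with the conjunction of the formulas $[Y]^t\psi$ for $x(\psi,t)=1$
and $\lnot[Y]^t\psi$ for $x(\psi,t)=0$. Let $I_n(\sigma)$ be the
disjunction, in a fixed order, of the $\sigma$-types that are true at
some world of depth $n$ in some restricted model.
\end{definition}

These conjunctions and disjunctions are finite. By induction, each
window has an agent word $u$ and a number $m$ such that, for each of
its pairs $(\psi,t)$, some path from $\varphi_0$ to $\psi$ has agent
word $u$ and $m+t$ edges labeled $Y$. Each window also contains a pair
of offset $0$. By Lemma~\ref{lem:lag}, all offsets are at most $B$. In
particular, there are only finitely many windows. Each maximal
consistent set contains exactly one $\sigma$-type for each $\sigma$.

The next lemma builds a model at depth $n$ from models at smaller
depths. It does not use (TI).

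\begin{lemma}[One Level]\label{lem:level}
Fix $n\in\Nat$ and a formula $H_\sigma\in L(G)$ for each window
$\sigma$. Suppose that the following are provable for every $\sigma$:
\begin{itemize}
\item[(a)] $H_\sigma\to\Box_aH_{\sigma^{0,a}}$, for each port $(0,a)$;
\item[(b)] $H_\sigma\to[Y]^j\Box_aI_{n-j}(\sigma^{j,a})$, for each port
  $(j,a)$ with $1\leq j\leq n$;
\item[(c)] for each offset $t$ occurring in $\sigma$, the formula
  $H_\sigma\to\may Y^t\top$ if $t\leq n$, and $H_\sigma\to[Y]^t\bot$ if
  $t>n$.
\end{itemize}
Then $\vdash H_\sigma\to I_n(\sigma)$ for every $\sigma$.
\end{lemma}
\begin{proof}
A \emph{node} is a pair $\nu=(\sigma,x)$, with $x$ a $\sigma$-type,
such that some $\Gamma$ contains $H_\sigma\land x$. We call any such
$\Gamma$ a \emph{witness} for $\nu$. It suffices to satisfy the type of
each node at depth $n$.

\stage{Model} Let $M_0$ be a disjoint union of restricted models in
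which, for every $m<n$ and every window $\tau$, each disjunct of
$I_m(\tau)$ is true at some world of depth $m$. (For $n=0$, take it to
be empty.) For each node $\nu$, add a column of worlds
\[
(\nu,0)\to_Y(\nu,1)\to_Y\cdots\to_Y(\nu,n).
\]
Give all of them the letters of one chosen witness for $\nu$.

A \emph{link} from $\nu=(\sigma,x)$ consists of a witness $\Gamma$, a
port $(j,a)$ of $\sigma$ with $j\leq n$, and a set $\Delta$ with
$f^j(\Gamma)\to_a\Delta$. Let $x'$ be the $\sigma^{j,a}$-type in
$\Delta$. We assign the link a \emph{target} $v$ of depth $n-j$.
\begin{itemize}
\item If $j=0$, then $(\sigma^{0,a},x')$ is a node by (a). Let
  $v=((\sigma^{0,a},x'),0)$.
\item If $j>0$, then $x'$ is a disjunct of $I_{n-j}(\sigma^{j,a})$ by
  (b). Let $v$ be a world of $M_0$ of depth $n-j$ that satisfies $x'$.
\end{itemize}
For each link, add the arrows $(\nu,t)\to_af^{t-j}(v)$ for
$j\leq t\leq n$. These arrows join worlds of equal depth and are
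preserved by $f$. The resulting model is thus restricted, and no arrow
leaves $M_0$.

\stage{Labeling} On $M_0$, label all of $\Cl$ by truth values. For
$\nu=(\sigma,x)$, put $\lambda_{(\nu,t)}(\psi)=x(\psi,t)$ whenever
$(\psi,t)\in\sigma$ and $t\leq n$. For such a pair and any witness
$\Gamma$, the set $f^t(\Gamma)$ exists by (c), and
\begin{equation}\label{eq:column}
\lambda_{(\nu,t)}(\psi)=1\quad\text{iff}\quad\psi\in f^t(\Gamma).
\end{equation}
With (C1), this gives (L1). For (L2), first let
$([Y]\chi,t)\in\sigma$, so that $(\chi,t+1)\in\sigma$. If $t<n$, apply
\eqref{eq:column} to both pairs. If $t=n$, then (c) puts
$[Y]^{n+1}\bot$ in $\Gamma$, so $[Y]\chi$ has label $1$, as required.

Next let $(\Box_a\chi,t)\in\sigma$ with $t\leq n$. Each $a$-arrow from
$(\nu,t)$ comes from a link with data $\Gamma,j,\Delta,x',v$ as above
and $j\leq t$. Then $(\chi,t-j)\in\sigma^{j,a}$, and (C2) gives
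$f^t(\Gamma)\to_af^{t-j}(\Delta)$. For both kinds of target,
\[
\lambda_{f^{t-j}(v)}(\chi)=x'(\chi,t-j),
\]
and this value is $1$ iff $\chi\in f^{t-j}(\Delta)$. So if
$\Box_a\chi$ has label $1$ at $(\nu,t)$, then $\chi$ has label $1$ at
each $a$-successor. If $\Box_a\chi$ has label $0$, choose a witness
$\Gamma$ and a set $\Delta$ with $f^t(\Gamma)\to_a\Delta$ and
$\chi\notin\Delta$. This is a link at the port $(t,a)$, and $\chi$ has
label $0$ at its target. Hence (L2) holds. Note that this target lies
in $M_0$ when $t>0$.

\stage{Fulfillment} Condition (L3) holds on $M_0$ by the semantics. For
a world $(\nu,t)$ with $t>0$, follow a descent, using the target just
described for the first agent step. A descent cannot stay in one column
forever. So it either stops or enters $M_0$, and (L3) holds at
$(\nu,t)$.

It remains to treat the worlds $(\nu,0)$. Fix $\aut$ and $\chi$. For
each state $q$, let $\theta_q$ be the disjunction of $X_q$ and all
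formulas $H_\sigma\land x$ such that $\nu=(\sigma,x)$ is a node,
$(X_q,0)\in\sigma$, and $((\nu,0),q)$ is not fulfilled. We check the
premises of (Ind) one disjunct at a time. For $X_q$ they follow from
(Fix). For a disjunct $H_\sigma\land x$, take any witness $\Gamma$ for
$\nu$.
\begin{itemize}
\item Case: $q$ is final. Since $((\nu,0),q)$ is not fulfilled, $\chi$
  has label $1$ at $(\nu,0)$. So $\chi\in\Gamma$.
\item Case: $q\xrightarrow{\psi?}q'$. If $\psi\in\Gamma$, then
  $((\nu,0),q')$ is not fulfilled either, so $\theta_{q'}\in\Gamma$.
\item Case: $q\xrightarrow{Y}q'$. If $[Y]X_{q'}$ had label $0$ at
  $(\nu,0)$, then (L2) and the case $t>0$ would fulfill $((\nu,0),q)$.
  So $\Gamma$ contains $[Y]X_{q'}$ and hence $[Y]\theta_{q'}$.
\item Case: $q\xrightarrow{a}q'$. Each $\Delta$ with
  $\Gamma\to_a\Delta$ gives a link at the port $(0,a)$, whose target
  $(\nu',0)$ has $\Delta$ as a witness for $\nu'$. We have
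  $(X_{q'},0)\in\sigma^{0,a}$, and $((\nu',0),q')$ is not fulfilled. So
  $\theta_{q'}\in\Delta$. Thus $\Box_a\theta_{q'}\in\Gamma$.
\end{itemize}
By (Ind), $\vdash\theta_q\to X_q$. In view of \eqref{eq:column}, the
label of $X_q$ at $(\nu,0)$ cannot be $0$ when $((\nu,0),q)$ is
unfulfilled. This proves (L3).

\stage{Truth} By Lemma~\ref{lem:truth}, the conjuncts of $x$ with
offset at most $n$ hold at $(\nu,0)$. By (c), the other conjuncts have
the form $[Y]^t\psi$ with $t>n$, and these hold vacuously. So $x$ is
true at a world of depth $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
The temporal case was settled in the previous subsection, so let $G$ be
paced. It is enough to find $N$ with
\begin{equation}\label{eq:goal}
\vdash I_0(\sigma_0)\lor\dots\lor I_N(\sigma_0).
\end{equation}
A maximal consistent set containing $\varphi_0$ then contains a
satisfiable $\sigma_0$-type, and $\varphi_0$ is a conjunct of that
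type.

\stage{An automaton of windows} Let $\wut$ have the windows and a new
state $*$ as its states, all of them final. It has a transition
$\sigma\xrightarrow{a}\sigma^{0,a}$ for each port $(0,a)$ of $\sigma$.
From $*$ to each window it has a transition labeled $\top?$ and one
labeled by each agent.

We claim that $\wut$ is admissible. No transition enters $*$, so
consider a closed walk at a window $\sigma$ with nonempty label $u$.
Let $Z$ be the nonempty set of formulas with offset $0$ in $\sigma$. By
the definition of $\sigma^{0,a}$, each member of $Z$ is reached from a
member of $Z$ by a path in $\Cl$ spelling $u$. Tracing such paths
backward in the finite set $Z$ gives a closed walk spelling a positive
power of $u$. So $u$ is a loop, by Lemma~\ref{lem:loops}.

\stage{Invariants} Let $D_n=\may Y^n[Y]\bot$. Let $E_n$ be $D_n$ for
$n<B$ and $\may Y^B\top$ for $n\geq B$. Define
\[
J_n=\bigwedge_\sigma\Bigl(I_n(\sigma)\land
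\bigwedge_{a\in\Agnt}\Box_aI_n(\sigma)\Bigr),\qquad
\Theta_n=E_n\land\bigwedge_{j=0}^{\min(n,B)}[Y]^jJ_{n-j}.
\]
For $n=0$, Lemma~\ref{lem:level} applies with $H_\sigma=[Y]\bot$.
Together with the scheme $[Y]\bot\to\Box_a[Y]\bot$, it gives
$\vdash[Y]\bot\to\Theta_0$.

For $n>0$ and each state $r$ of $\wut$, put
\[
H_r=\may Y\top\land[\wut,r][Y]\Theta_{n-1}.
\]
Hypothesis (a) follows from (Fix) and
$\may Y\top\to\Box_a\may Y\top$. Since $r$ is final, $H_r$ provably
implies $\may Y\top\land[Y]\Theta_{n-1}$. Hence it implies $E_n$, and
also $[Y]^jJ_{n-j}$ for $1\leq j\leq\min(n,B)$. As offsets are at most
$B$, this gives (b) and (c). So $\vdash H_\sigma\to I_n(\sigma)$ for
every $\sigma$. The transitions leaving $*$ give
$\vdash H_*\to(H_\sigma\land\Box_aH_\sigma)$ for all $\sigma$ and $a$.
Therefore $\vdash H_*\to J_n$, and so
\[
\vdash(\may Y\top\land[\wut,*][Y]\Theta_{n-1})\to\Theta_n.
\]

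\stage{Time Induction} There are finitely many windows and types, so
only finitely many distinct formulas occur among the $\Theta_n$. Choose
$k<N$ with $\Theta_k=\Theta_N$. Then (TI) gives
$\vdash\Theta_0\lor\dots\lor\Theta_N$, and \eqref{eq:goal} follows.

\stage{Graphs with no $Y$ in a loop} Here we derive \eqref{eq:goal} in
$\RDETL^-(G)$. Let $\rho(\sigma)$ be the maximum of $t+|z|_Y$ over all
$(\psi,t)\in\sigma$ and all words $z$ of paths from $\psi$. It is
finite by Lemma~\ref{lem:loops}, and
$\rho(\sigma^{j,a})\leq\rho(\sigma)-j$. Let $H^n_\sigma$ be
$\may Y^n\top$ if $\rho(\sigma)\leq n$, and $D_n$ otherwise. These
formulas satisfy (c). By (C2),
\[
\vdash H^n_\sigma\to[Y]^j\Box_aH^{n-j}_{\sigma^{j,a}}
\]
for each port $(j,a)$ with $j\leq n$. Lemma~\ref{lem:level} therefore
gives $\vdash H^n_\sigma\to I_n(\sigma)$, by induction on $n$. For
$N=\rho(\sigma_0)$, we obtain \eqref{eq:goal} from the theorem
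$D_0\lor\dots\lor D_{N-1}\lor\may Y^N\top$.
\end{proof}

\section{Non-Axiomatizability Results}\label{sec:negative}

We use the following tiling problem. An instance consists of tiles
$1,\dots,K$, binary relations $\mathit{Hor}$ and $\mathit{Ver}$ on
them, and two tiles $\alpha$ and $\omega$. A solution is a map $t$ from
some rectangle $\{0,\dots,m\}\times\{0,\dots,h\}$ to tiles such that
$t(0,0)=\alpha$, $t(m,h)=\omega$, and, within the rectangle,
\[
(t(r,j),t(r+1,j))\in\mathit{Hor},\qquad
(t(r,j),t(r,j+1))\in\mathit{Ver}.
\]
Solvability is $\Sigma^0_1$-hard. Indeed, the standard coding of
halting computations (see \cite{vEB}) shows that it is
$\Sigma^0_1$-hard whether given Wang tiles can cover some finite
rectangle with a white outer boundary. That problem reduces to ours by
surrounding the rectangle with a frame made from four new side tiles
and four new corner tiles, with $\alpha$ and $\omega$ as opposite
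corners.

\begin{theorem}[Hardness]\label{thm:hard}
If $G$ is not tame, then validity is $\Pi^0_1$-hard, even for static
formulas of $L(G)$ whose automata have no tests.
\end{theorem}
\begin{proof}
We reduce solvability to satisfiability.

\stage{Two loops} There are loops $z_1$ and $z_2$, a nonempty agent
word $u$, and $\eta\in\{0,1\}$ with
\[
e(z_1)=u,\qquad e(z_2)=u^\eta,\qquad k_1:=|z_1|_Y<k_2:=|z_2|_Y.
\]
To see this, take two loops showing that $G$ is not paced. If their
common agent word is nonempty, use them, with $\eta=1$. Otherwise some
positive power of $Y$ is a loop. Since $G$ is not temporal, some loop
$z_1$ contains an agent. Take $\eta=0$ and let $z_2$ be a sufficiently
long loop in $Y^*$.

A simple cycle spelling $z_i$ is an admissible automaton, so the
modalities $[z_i^*]$ belong to $L(G)$.

\stage{The formula} Letters cannot change over time, so we represent
tiles by the lengths of dead-end paths. Fix an agent $a$ and put
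\[
T_i=\Diamond_a^K\top\land
\Diamond_a(\Diamond_a^{i-1}\top\land\Box_a^i\bot),\qquad
T=T_1\lor\dots\lor T_K.
\]
Let $\chi$ be the conjunction of the following formulas:
\begin{gather*}
(\may{z_1}T\lor\may{z_2}T)\to T,\qquad
\lnot(T_i\land T_{i'})\ \text{ for }i\neq i',\\
T_i\to[z_1]\lnot T_{i'}\ \text{ for }(i,i')\notin\mathit{Hor},\qquad
T_i\to[z_2]\lnot T_{i'}\ \text{ for }(i,i')\notin\mathit{Ver}.
\end{gather*}
We show that the instance is solvable iff the formula
\[
\varphi=\may{z_1^*}\may{z_2^*}\may Y^{k_2}T_\omega\ \land\
\may Y^{k_2}\bigl(T_\alpha\land[z_1^*][z_2^*]\chi\bigr)
\]
is satisfiable. In each direction, once $n$ is fixed, we write
$\delta(r,j)=n-k_2-rk_1-jk_2$.

\stage{From a model to a tiling} Let $\varphi$ hold at a world $x_0$ of
depth $n$. There are worlds $x_0,\dots,x_{m+h}$, joined by $m$ steps of
$\to_{z_1}$ followed by $h$ steps of $\to_{z_2}$, such that
$f^{k_2}(x_{m+h})$ satisfies $T_\omega$. In particular,
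$\delta(m,h)\geq0$. For $0\leq i\leq d(x)$, write $x|i$ for
$f^{d(x)-i}(x)$. We need two consequences of (R2), both obtained by
moving each agent arrow of a path to a smaller depth:
\begin{itemize}
\item[(i)] if $x\to_zx'$ and $i\leq d(x')$, then
  $x|i\to_{e(z)}x'|i$;
\item[(ii)] if $x\to_{e(z)}x'$ and $d(x)\geq|z|_Y$, then
  $x\to_zf^{|z|_Y}(x')$.
\end{itemize}
Let $r\leq m$ and $j\leq h$, and put $l=r+\eta j$. The first $r$ steps
of our path use $z_1$, and no step lowers depth by more than $k_2$.
Hence $d(x_l)\geq\delta(r,j)+k_2$, and we may define
\[
g(r,j)=x_l|\delta(r,j).
\]
If $l<m+\eta h$, then $d(x_{l+1})\geq\delta(r,j)$, so (i) gives
$g(r,j)\to_ux_{l+1}|\delta(r,j)$. By (ii),
\[
g(r,j)\to_{z_1}g(r+1,j)\ \text{ for }r<m,\qquad
g(r,j)\to_{z_2}g(r,j+1)\ \text{ for }j<h.
\]
(When $\eta=0$, the second claim is immediate from $z_2=Y^{k_2}$.)

Now $g(0,0)=f^{k_2}(x_0)$ satisfies $T_\alpha$, and every $g(r,j)$
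satisfies $\chi$. Also, $g(m,h)=f^{k_2}(x_{m+h})$ satisfies
$T_\omega$. The first conjunct of $\chi$ propagates $T$ from this
corner to the whole rectangle. By the other conjuncts, each $g(r,j)$
satisfies exactly one $T_i$, and these tiles form a solution.

\stage{From a tiling to a model} Let $t$ be a solution with dimensions
$m$ and $h$. Put $n=k_2+mk_1+hk_2$, and write
$u^{m+\eta h}=b_1\cdots b_L$. At each depth $d\leq n$, take \emph{main}
worlds $(0,d),\dots,(L,d)$ and \emph{auxiliary} worlds
$c^d_1,\dots,c^d_K,o^d$. For $d>0$, the yesterday of $(i,d)$ is
$(i,d-1)$, and that of each auxiliary world is $o^{d-1}$. All letters
are false. Include the arrows
\[
(i-1,d)\to_{b_i}(i,d),\qquad(i,d)\to_ao^d,\qquad
o^d\to_ao^d,\qquad c^d_{i+1}\to_ac^d_i.
\]
Define $g:\Nat^2\to\mathbb Z^2$ by
$g(r,j)=((r+\eta j)|u|,\delta(r,j))$. This map is injective because
$k_2\neq\eta k_1$. For $(r,j)$ in the rectangle, $g(r,j)$ is a main
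world, and we add the arrow $g(r,j)\to_ac^{\delta(r,j)}_{t(r,j)}$. At
positive depth $d$, the function $f$ sends each arrow into an auxiliary
world to an arrow into $o^{d-1}$, and it preserves the arrows between
main worlds. So the model is restricted.

Main worlds and the worlds $o^d$ begin arbitrarily long $a$-paths,
while the longest $a$-path from $c^d_i$ has length $i-1<K$. Hence $T_i$
holds exactly at the worlds $g(r,j)$ with $(r,j)$ in the rectangle and
$t(r,j)=i$.

Auxiliary worlds reach only auxiliary worlds, so they satisfy $\chi$. A
main world reached from $g(0,0)$ along $z_1^rz_2^j$ must be $g(r,j)$.
Its main successors along $z_1$ and $z_2$, if any, are $g(r+1,j)$ and
$g(r,j+1)$. It satisfies $\chi$ because $g$ is injective, the rectangle
is downward closed, and $t$ is a solution. Finally, from $(0,n)$ the
word $Y^{k_2}$ leads to $g(0,0)$, and the word $z_1^mz_2^hY^{k_2}$
leads to $(L,0)=g(m,h)$. So $\varphi$ holds at $(0,n)$.
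\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:fmp} gives finite models and the $\Pi^0_1$ upper bound
for every $G$. If $G$ is tame, then Soundness and
Theorem~\ref{thm:complete} identify the valid formulas with the
theorems of $\RDETL(G)$. Validity is then also recursively enumerable,
and hence decidable. If $G$ is not tame, Theorem~\ref{thm:hard} gives
the matching lower bound.
\end{proof}

\section{Connections with Previous Work}\label{sec:previous}

\subsection{Yesterday in Dynamic Epistemic Logic}

The models, the temporal actions, and the schemes marked as coming from
$\RDETL$ are those of Renne, Sack, and Yap \cite{RSY}. We have also
included the $K$ scheme for $[U,s]$, to justify replacement under
action modalities; Wang and Cao \cite{WC} examine the role of such
principles in reduction arguments.

Yesterday operators were brought into Dynamic Epistemic Logic by Yap
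\cite{Yap} and Sack \cite{S08}. Sack \cite{S10} proves completeness and
decidability with both yesterday and common knowledge, using additional
atomic formulas that give information about the most recent event. His
models are histories generated by update products. Our common knowledge
case needs no such formulas, but it concerns all restricted models, and
we make no claim about removing them in his setting.

\subsection{Logics of Knowledge and Time}

For $\mathsf{S5}$ knowledge and future-time operators, Halpern, van der
Meyden, and Vardi \cite{HMV} axiomatize synchronous perfect recall
without common knowledge. Our temporal case adapts their stratification
by depth of knowledge. French, van der Meyden, and Reynolds \cite{FMR}
axiomatize knowledge with past operators under synchrony and unique
initial states. Halpern and Vardi \cite{HV} show that common knowledge
and perfect recall make the future-time logic $\Pi^1_1$-complete for
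two or more agents. The case $z_1=a$, $z_2=Y$ of
Theorem~\ref{thm:hard} is a finite-past analogue of their result, and
the idea of obtaining a grid from perfect recall is theirs. One-sided
commutation of the kind in (R2) also underlies products with expanding
domains \cite{GKWZ}.

In those works, each iterated operator ranges over time alone or over
knowledge alone. Operators that mix the two occur in the timely common
knowledge of Gonczarowski and Moses \cite{GM}, which suggested
Example~\ref{ex:delay}. Their operator uses upper bounds on time
differences and can refer to the future, so it differs from ours. To
our knowledge, completeness for paced graphs with mixed loops and the
exact boundary in Theorem~\ref{thm:main} are new.

\subsection{Automata and Dynamic Logic}

Axiomatizations of automata modalities go back to Harel and Sherman
\cite{HS}. The closure graph is a form of the Fischer--Ladner closure
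\cite{FL}, and our use of (Ind) to obtain fulfillment follows Kozen and
Parikh \cite{KP}. Reduction of actions through automata or program
transformations is due to Kooi and van Benthem \cite{KB} and to van
Benthem, van Eijck, and Kooi \cite{BEK}. The condition of being paced
is a version of Choffrut's twinning property for transducers
\cite{Cho}, and Lemma~\ref{lem:lag} is the corresponding bounded-delay
argument.

\section{Conclusion}

We have extended the completeness theorem for $\RDETL$ to every tame
iteration graph and shown that no other iteration graph admits an
effective axiomatization over restricted models. Unbounded reasoning
about time can be combined with unbounded reasoning about belief,
provided that the agents in an iteration determine its duration.

Our constructions use the freedom to choose arbitrary epistemic
relations, so they do not classify the $\mathsf{S5}$ or $\mathsf{KD45}$
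versions of these logics. We also leave open the exact complexity of
the decidable cases, and whether a similar criterion governs
asynchronous models or general fixed-point operators.

\end{document}
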